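\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}

\title{Localization by exploration in graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent walks on an edge-colored directed graph with $n$ nodes and
sees only the colors. The graph is observable if every long enough walk
reveals the position of the agent. This can require about $\sqrt n$
colors even on a line, because the agent may linger among a few nodes.
We prove that in graphs of bounded degree lingering is the only
obstacle. If every node has at most $\Delta$ neighbors, incoming and
outgoing together, then the graph can be colored with
$(\Delta+1)^{O(1)}$ colors so that every walk is determined by its
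colors once it gets to distance $\log_2 n$ from its start, distances
being measured without regard to directions. This distance is optimal,
up to a constant factor for fixed $\Delta$, in every connected graph
with two-way edges. For $0<\varepsilon\le 1$, with
$(\Delta+1)^{O(1/\varepsilon)}$ colors, it suffices that the walk visit
$O(\Delta^2\log^{1+\varepsilon}n)$ distinct nodes. The colorings can be
computed in expected polynomial time. It follows that any observable
coloring of a graph of bounded degree can be refined, with a constant
factor more colors, so that polylogarithmically many observations
localize the agent.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an agent holds a map of a directed graph with colored
edges, and is placed at an unknown node. It then moves in a way we do
not control and records the colors it meets. Jungers and Blondel
\cite{JB} call the graph \emph{observable} if every long enough record
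determines the current node. They characterize these graphs, show that
$n^2-n$ observations are enough when there are $n$ nodes, and ask how a
graph should be colored if one wants few colors and fast localization.

Some very simple graphs need many colors. Take a corridor with nodes
$1,\dots,n$, in which consecutive nodes are joined in both directions.
An agent that oscillates between two neighbors sees two colors in
alternation. There are $2(n-1)$ such oscillations, and in an observable
graph no two of them look the same. At least $\sqrt{2(n-1)}$ colors are
therefore needed, and the same argument applies to every connected graph
with two-way edges.

Yet an agent that actually travels along the corridor is easy to
localize. Write on node $i$ the residue of $i$ modulo $3$ and the $i$th
bit of a de Bruijn sequence, and let every edge display what is written
on its two ends. The residues tell the agent the direction of each step.
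It can thus arrange the bits it has seen in their true order, and it
knows its position once it has visited $\lceil\log_2 n\rceil$ different
nodes. A bounded number of colors suffices, provided that we count what
the agent has explored instead of the time it has spent.

We show that this remains true in \emph{every} graph of bounded degree.
Suppose that each node has at most $\Delta$ neighbors, and measure
distances with directions ignored. For any integer $D>\Delta$ there is a
coloring with $D^{O(1)}$ colors in which a walk is determined by its
colors as soon as it reaches distance $\lceil\log_D n\rceil$ from its
first node. No assumption is made on the cycles of the graph or on the
behavior of the agent. For every connected graph with two-way edges,
this distance is within an absolute constant factor of the best that can
be achieved with the same number of colors. For fixed $\Delta$ and
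$\varepsilon>0$, a bounded number of colors also localizes every agent
that has visited $O(\log^{1+\varepsilon}n)$ distinct nodes, wherever
these nodes lie. We give a randomized algorithm that finds these
colorings in expected polynomial time. We also obtain an approximate
answer to the question of \cite{JB} on localization time: in bounded
degree, multiplying the number of colors of an observable graph by a
constant brings this time down to $O(\log^{2+\varepsilon}n)$.

The difficulty is that in a general graph the agent cannot tell when it
returns to a node. Two walks on $s$ nodes each can go through $s^2$
different pairs of positions, so the obvious bound on the number of such
pairs of walks is exponential in $s^2$. Their colors, on the other hand,
involve only $O(s)$ choices. The usual union bound over random colorings
therefore fails. We do not describe the walks at all. We erase a sparse
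set of colors, let the erased nodes match anything, and show that a
short list of indices into the resulting set of possible positions is
enough to restore the erased colors.

Several earlier results are related to ours. The closest in purpose is
that of Han, Suri and Yan \cite{HSY}, who also replace the length of a
walk by a measure of exploration. For subgraphs of a lattice of fixed
dimension with $n$ nodes, they prove that $\Theta(n^{1/t})$ colors are
needed in the worst case to localize all walks that use $t$ directions.
Their construction depends on the coordinates of the lattice. Other
relaxations of observability are compared in \cite{CCDKR}.

When the walks to be distinguished do not repeat nodes, the local lemma
applies directly. It was used in this way by Alon, Grytczuk,
Ha{\l}uszczak and Riordan \cite{AGHR} for nonrepetitive colorings, and
by Osajda \cite{Osajda} for small cancellation labellings of graphs of
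large girth. The gap between the length of a walk and its number of
nodes was identified by Bar\'at and Wood \cite{BW} in their study of
colorings that are \emph{nonrepetitive on walks}, meaning that no walk
consists of two distinct halves with the same colors; see also
\cite{Wood}. Their bound for graphs of bounded degree is conditional on
a conjecture that closes this gap. Our coloring is also nonrepetitive on
walks, but that property by itself does not localize an agent, since it
allows distant regions to be colored identically.

Three known ideas enter our proof. Bounding a long crossing by two
crossings of half the length is a standard step in percolation theory
\cite{Kesten}. Using the local lemma to exclude all locally compressible
configurations is due to Rumyantsev and Ushakov \cite{RU}. The algorithm
is analyzed by Moser's compression argument \cite{Moser}, in a form
close to \cite{AI}.

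Section \ref{sec-def} contains the definitions and the lower bound. In
Section \ref{sec-codes} we show how to restore erased colors from an
ambiguous walk. The main theorem is proved in Section \ref{sec-main},
and the algorithm is given in Section \ref{sec-algo}. Section
\ref{sec-conc} lists some open questions.

\section{Observability within a range}\label{sec-def}

All graphs are finite. A \emph{walk} may repeat nodes and edges, and we
identify it with its sequence of nodes. The \emph{underlying graph} of a
directed graph is obtained by forgetting directions, loops and
multiplicities. Degrees and distances always refer to the underlying
graph, and nodes in different components are at infinite distance. The
\emph{reach} of a walk is the largest distance between its first node
and any of its nodes. A directed graph is \emph{two-way} if the reverse
of each edge is also an edge.

Give one color to each edge. We say that the graph is \emph{observable
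within range $R$} if the color sequence of every walk of reach at least
$R$ is produced only by walks with the same last node. The range cannot
be less than logarithmic.

\begin{theo}\label{theo-lower}
Let $G$ be a connected two-way graph with $n$ nodes and maximum degree
$\Delta$, whose edges are colored with at most $q$ colors, where
$q>\Delta$. If $G$ is observable within an integer range $R\geq 1$, then
$R\geq\log_q n$.
\end{theo}

\begin{proof}
Suppose that $q^R<n$. A ball of radius $R$ has at most
$(\Delta+1)^R<n$ nodes, so every node is the last node of a walk whose
length and reach are both $R$. These $n$ walks must have different color
sequences, but there are only $q^R$ sequences of length $R$.
\end{proof}

For the upper bound we color the nodes of the underlying graph, and
later give each edge the pair of colors of its ends. Except in the two
corollaries, $G=(V,E)$ will from now on be a simple undirected graph
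with $n$ nodes, and all its degrees are smaller than an integer
$D\geq2$. We fix an order on $V$. We write $B(X,r)$ for the set of nodes
at distance at most $r$ from $X\subseteq V$, so that
$B(\emptyset,r)=\emptyset$ and
\[
|B(X,r)|\leq |X|\,D^r .
\]
A set $X$ is \emph{$r$-connected} if any two of its nodes are linked by
a sequence of nodes of $X$ in which consecutive nodes are at distance at
most $r$. \emph{Connected} means $1$-connected. A set is \emph{thin} if,
for every integer $r\geq1$, each of its $r$-connected subsets has at
most $r^4$ nodes. Subsets of thin sets are thin, and a thin set contains
no two adjacent nodes.

\section{Describing ambiguous walks}\label{sec-codes}

We first fix the constants. Choose an integer $t_0$ such that every
$t\geq t_0$ satisfies, with $g=\lceil\sqrt t\,\rceil$,
\begin{equation}\label{eq-t0}
t^3\leq 2^{g-1},\qquad \tfrac t2-g-2\geq1,\qquad
2\left(\tfrac t2-g-2\right)^{2/3}\geq t^{2/3}+3000g .
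\end{equation}
This is possible because $2^{1/3}>1$. Put
\[
c=401t_0+1,\qquad q=D^c,\qquad p=D^{c-1}.
\]
A \emph{coloring} is a map $\chi:V\to\{1,\dots,q\}$.

A \emph{pattern} is a simple graph with ordered nodes and degrees
smaller than $D$, in which each node carries either a color or a
\emph{joker}. Patterns are considered up to isomorphisms that preserve
the order and the labels. For $\Omega,S\subseteq V$, we denote by
$\chi[\Omega,S]$ the subgraph of $G$ induced by $\Omega$, with jokers on
$S\cap\Omega$ and the colors of $\chi$ elsewhere. We abbreviate
$\chi[\Omega,\emptyset]$ to $\chi[\Omega]$. If $S$ is thin, we call
$\chi[\Omega,S]$ a \emph{piece} of $\chi$. Distances between nodes of
$V$ are always taken in $G$.

A \emph{joint walk} of two patterns $P$ and $Q$ is a sequence of pairs
$(x_0,y_0),\dots,(x_s,y_s)$ such that the $x_i$ form a walk in $P$, the
$y_i$ form a walk in $Q$, and for every $i$ either $x_i$ and $y_i$ have
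the same color or one of them carries a joker. Joint walks can be
reversed and concatenated. When $P=\chi[\Omega,S]$, the reach of the
joint walk is that of $x_0,\dots,x_s$.

Our first lemma says that a thin set of jokers cannot by itself account
for a large set of possible positions.

\begin{lem}\label{lem-thin}
Let $P$ be a pattern and $Q$ a piece of $\chi$. Let $Z$ be the set of
pairs that can be reached from a given pair by joint walks of $P$ and
$Q$, and let $P'$ be the subpattern of $P$ induced by the first
coordinates of $Z$. Suppose that $Z$ has more than $D^{36j}$ different
second coordinates, for an integer $j\geq1$. Then there is a connected
set $K\subseteq V$ with $|K|>D^{6j}$ such that, for every $y\in K$, some
joint walk of $\chi[V]$ and $P'$ starts at a pair $(y,x)$ and has
reach~$j$.
\end{lem}

\begin{proof}
Write $Q=\chi[U,T]$ with $T$ thin, and let $Y$ be the set of second
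coordinates of $Z$. The set $Y$ is connected. Take $(x,y)\in Z$ with
$y\notin B(T,j)$. Since $|Y|>D^j$, we can follow a joint walk from
$(x,y)$ until its second coordinate is for the first time at distance
$j$ from $y$. The second coordinate does not meet $T$ on the way.
Exchanging the coordinates gives a joint walk of $\chi[V]$ and $P'$ of
reach $j$. So it suffices to find a connected subset of
$Y\setminus B(T,j)$ with more than $D^{6j}$ nodes.

Suppose that there is none. Then $Y_0=Y\cap B(T,j)$ is not empty, and on
a simple path in $Y$ two successive nodes of $Y_0$ are at most
$D^{6j}+1$ steps apart. Hence $T\cap B(Y,j)$ is $r$-connected for
$r=D^{6j}+2j+1\leq D^{7j}$. As $T$ is thin, this set has at most
$D^{28j}$ nodes, and so $|Y_0|\leq D^{29j}$. Every component of
$Y\setminus Y_0$ contains a neighbor of $Y_0$. Therefore
\[
|Y|\leq D^{29j}\bigl(1+(D-1)D^{6j}\bigr)\leq D^{36j},
\]
a contradiction.
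\end{proof}

We now define, for every node $a$ and integer $t\geq1$, a finite set
$\CC(a,t)$ of \emph{codes}. Each code $\kappa$ has a \emph{support}
$S(\kappa)\subseteq V$, which is the set of nodes whose colors it
restores. Codes and supports do not depend on any coloring. At the same
time we define what it means for $\kappa$ to \emph{describe $\chi$ from
$(\Omega,Q,b)$}, where $\Omega\subseteq V$, $Q$ is any pattern, and $b$
is a node of~$Q$.

If $t<t_0$, a code is a pair $(x,e)$ with $x\in B(a,1)$ and
$e\in\{1,\dots,D\}$. Its support is $\{x\}$. It describes $\chi$ from
$(\Omega,Q,b)$ if $x\in\Omega$ and the $e$th node of the closed
neighborhood of $b$ in $Q$ exists and carries the color $\chi(x)$.

If $t\geq t_0$, put $g=\lceil\sqrt t\,\rceil$ and
$\tau=\lfloor t/2\rfloor$. A code consists of $k\geq2$ \emph{parts}
$(a_i,t_i,\kappa_i)$, with $\kappa_i\in\CC(a_i,t_i)$, and of positive
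integers $e_2,\dots,e_k$. We write $S_0=\emptyset$ and
$S_i=S(\kappa_1)\cup\dots\cup S(\kappa_i)$, and we require the
following.
\begin{enumerate}
\item[(a)] $a_1=a$, and $a_i\in B(S_{i-1},g+1)$ for $i\geq2$. For every
$i$, $S(\kappa_i)\subseteq B(a,t)\setminus B(S_{i-1},g)$.
\item[(b)] $t_1=\tau$ and $\tau-g-1\leq t_2\leq\tau$. For $i\geq3$ we
have $g\leq t_i\leq\tau$, and $t_{i+1}\geq2t_i$ if $3\le i<k$.
\item[(c)] $e_i\leq D^{36(\rho_i+g)}$ for $2\leq i\leq k$. Here
$\rho_i=3t_{i+1}$ for $i<k$, while $\rho_k=4g$ if $k=2$ and
$\rho_k=6t_k$ if $k\geq3$.
\end{enumerate}
The support of the code is $S_k$. Given $\chi$ and $(\Omega,Q,b)$, put
\[
\Omega'=\Omega\cap B(a,t),\qquad
\Omega_i=\Omega'\setminus B(S_{i-1},g).
\]
Let $Z_i$ be the set of pairs that can be reached from $(a,b)$ by joint
walks of $\chi[\Omega',S_i]$ and $Q$. Put $b_1=b$, and for $i\geq2$ let
$b_i$ be the $e_i$th node of $Q$ among those that are second coordinates
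of $Z_i$. The code describes $\chi$ from $(\Omega,Q,b)$ if all the $b_i$
exist and every $\kappa_i$ describes $\chi$ from $(\Omega_i,Q,b_i)$.

Informally, the first two parts account for the two halves of a walk.
Further parts are used when $Z_2$ spreads far from $S_2$. The index
$e_2$ may then be large, and the colors restored by the third part pay
for it. The fourth part pays in the same way for $e_3$, and so on.

\begin{lem}\label{lem-codes}
For every $a\in V$ and $t\geq1$ the following hold.
\begin{enumerate}
\item[(i)] The support of a code in $\CC(a,t)$ is a thin subset of
$B(a,t)$ that meets $B(a,1)$ and has at most $t^2$ nodes.
\item[(ii)] Fix $\kappa\in\CC(a,t)$ and $(\Omega,Q,b)$. Whether $\kappa$
describes $\chi$ depends only on the colors in $\Omega\cap B(a,t)$. If
it does, then $S(\kappa)\subseteq\Omega$. If it describes two colorings
that agree on $(\Omega\cap B(a,t))\setminus S(\kappa)$, then they agree
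on $S(\kappa)$.
\item[(iii)] $\displaystyle\sum_{\kappa\in\CC(a,t)}p^{-|S(\kappa)|}
\leq D^{-400t-t^{2/3}}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $t$. For $t<t_0$, (i) and (ii) are immediate, and
the sum in (iii) is at most $D^2/p\leq D^{-401t}$. Let $t\geq t_0$.

(i) The support lies in $B(a,t)$ by (a), and $S(\kappa_1)$ meets
$B(a,1)$. By (b),
\[
|S_k|\leq\sum_i t_i^2\leq\left(2+\tfrac43\right)\tau^2\leq t^2 .
\]
The supports of different parts are at distance greater than $g$. If
$r\leq g$, an $r$-connected subset of $S_k$ thus lies in one of them and
has at most $r^4$ nodes. If $r>g$, it has at most $t^2\leq r^4$ nodes.
Note that this argument uses only (a) and (b).

(ii) The first two assertions follow from the definition and the
induction hypothesis. Suppose that two described colorings agree on
$\Omega'\setminus S_i$, as they do for $i=k$. They have the same set
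$Z_i$, and so the same node $b_i$. They also agree on
$\Omega_i\setminus S(\kappa_i)$, because $\Omega_i$ avoids $S_{i-1}$. By
the induction hypothesis they agree on $S(\kappa_i)$, and hence on
$\Omega'\setminus S_{i-1}$. We repeat this down to $i=1$.

(iii) The supports of the parts are disjoint, so $p^{-|S(\kappa)|}$ is
the product of the numbers $p^{-|S(\kappa_i)|}$. By (b) and (c),
\[
\sum_{i=2}^k(\rho_i+g)\leq 5g+10\sum_{i=3}^k t_i .
\]
For given parts there are thus at most
$D^{180g}\prod_{i\geq3}D^{360t_i}$ choices of $e_2,\dots,e_k$. For
$i\geq2$, once the earlier parts are chosen, there are at most
$t^2D^{g+1}\cdot t\leq D^{2g}$ choices of $(a_i,t_i)$. We sum over the
parts from the last to the first. Each part with $i\geq3$, together with
its factor $D^{360t_i}$, contributes at most
\[
D^{2g}\max_{s\geq g}D^{360s-400s}\leq\tfrac12 .
\]
These parts therefore contribute at most $2\leq D$ after summation over
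$k$. Both $t_1$ and $t_2$ are at least $t'=t/2-g-2$. So the whole sum is
at most $D^\alpha$, where
\begin{align*}
\alpha&=1+182g-800t'-2(t')^{2/3}\\
&=-400t+982g+1601-2(t')^{2/3}\ \leq\ -400t-t^{2/3}
\end{align*}
by \eqref{eq-t0}.
\end{proof}

Let $j\geq1$ and let $Q$ be a pattern. A node $x\in V$ is
\emph{$(Q,j)$-coded} if some code in $\CC(x,j)$ describes $\chi$ from
$(V,Q,b)$ for some node $b$ of $Q$. A \emph{flaw of level $j$} in $\chi$
consists of a pattern $Q$ with at most $D^{2j}$ nodes and a connected
set $K$ of more than $D^{6j}$ nodes, all of them $(Q,j)$-coded. In a
flaw, one small pattern explains colors throughout a much larger region.
The next lemma is the main step of the proof.

\begin{lem}\label{lem-main}
Let $\chi$ be a coloring without flaws, $Q$ a piece of $\chi$, and
$\Omega\subseteq V$. If a joint walk of $\chi[\Omega]$ and $Q$ starts at
$(a,b)$ and has reach at least $t\geq1$, then some code in $\CC(a,t)$
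describes $\chi$ from $(\Omega,Q,b)$.
\end{lem}

\begin{proof}
We use induction on $t$, for all $Q$ and $\Omega$ simultaneously.
Suppose that $t<t_0$. Adjacent nodes of $Q$ do not both carry jokers, so
in one of the first two pairs of the walk the two nodes have the same
color. This pair gives the code.

Now let $t\geq t_0$. We cut the walk when its first coordinate first
gets to distance $t$ from $a$, so that this coordinate stays in
$\Omega'=\Omega_1$. By induction there is a code
$\kappa_1\in\CC(a,\tau)$ that describes $\chi$ from $(\Omega_1,Q,b)$.

Suppose that $i$ parts have been chosen. They define $S_i$ and $Z_i$,
and $Z_i$ contains all pairs of the given walk. Let $W_i$ be the set of
first coordinates of $Z_i$, and put
\[
r_i=\max_{x\in W_i}\dist(x,S_i).
\]
Since $S_1\subseteq B(a,\tau)$, we have $r_1\geq t-\tau\geq\tau$. Since
$S_1$ meets $B(a,1)$, we have $r_i\leq t+1\leq3\tau$. We stop, and put
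$k=i$, if $i=2$ and $r_2\leq4g$, or if $i\geq3$ and $r_i\leq6t_i$.
Otherwise we put
\[
t_{i+1}=\min(\tau,\ r_i-g-1).
\]
For $i=1$ this gives $\tau-g-1\leq t_2\leq\tau$. For $i\geq2$ we have
$r_i>4g$, so $t_{i+1}\geq r_i/3>g$. For $i\geq3$ it also follows that
$t_{i+1}>2t_i$. Thus (b) holds, and the process must stop.

To find part $i+1$, take a joint walk of $\chi[\Omega',S_i]$ and $Q$
from $(a,b)$ to a pair whose first coordinate is at distance $r_i$ from
$S_i$. Its first coordinate starts in $B(S_i,g)$ and ends outside this
set. Let $(a_{i+1},b_{i+1})$ be the pair that follows the last visit to
$B(S_i,g)$. Then $\dist(a_{i+1},S_i)=g+1$. From this pair on, the walk
is a joint walk of $\chi[\Omega_{i+1}]$ and $Q$, and its reach is at
least $r_i-g-1\geq t_{i+1}$. By induction some
$\kappa_{i+1}\in\CC(a_{i+1},t_{i+1})$ describes $\chi$ from
$(\Omega_{i+1},Q,b_{i+1})$. Its support lies in $\Omega_{i+1}$, so (a)
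holds.

Let $2\leq i\leq k$. Adding jokers preserves joint walks, so
$(a_i,b_i)\in Z_{i-1}\subseteq Z_i$. Let $e_i$ be the rank of $b_i$
among the second coordinates of $Z_i$. It remains to verify (c). By
construction $r_i\leq\rho_i$, and hence
\[
|W_i|\leq t^2D^{\rho_i}\leq D^{\rho_i+g}.
\]
We also have $|W_i|\leq D^t$. So $|W_i|\leq D^{2j}$ for
$j=\min(\rho_i+g,\,t-1)$. By (a), (b) and the proof of Lemma
\ref{lem-codes}(i), the set $S_i$ is thin. Thus $P'=\chi[W_i,S_i]$ is a
piece of $\chi$ with at most $D^{2j}$ nodes.

Suppose that $Z_i$ had more than $D^{36j}$ second coordinates, and let
$K$ be the set given by Lemma \ref{lem-thin}. Since $j<t$, the induction
hypothesis applies to the piece $P'$ and shows that every node of $K$ is
$(P',j)$-coded. This would be a flaw. Hence
$e_i\leq D^{36j}\leq D^{36(\rho_i+g)}$.
\end{proof}

\section{Coloring a graph of bounded degree}\label{sec-main}

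We use the local lemma in its lopsided form
\cite{ES}, \cite[Chapter 5]{AS}. Suppose that to each event $A$ of a
finite family we attach a subfamily $\Gamma(A)$ and a number
$z_A\in[0,1)$. Suppose also that, conditionally on the failure of any
set of events outside $\Gamma(A)$, the probability of $A$ is at most
$z_A\prod_{A'\in\Gamma(A)}(1-z_{A'})$, whenever this conditional
probability is defined. Then with positive probability no event of the
family occurs.

\begin{theo}\label{theo-main}
There is an absolute constant $C$ with the following property. Let $G$
be a simple undirected graph with $n\geq2$ nodes and degrees at most
$\Delta$, where $\Delta\geq1$. Let $D>\Delta$ be an integer, and put
$L=\lceil\log_Dn\rceil$ and $h=\lceil\log_DL\rceil$. Then the nodes of
$G$ can be colored with at most $D^C$ colors in such a way that any two
distinct walks with the same color sequence start at distinct nodes $a$
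and $b$, and
\begin{enumerate}
\item[(i)] both have reach smaller than
$R(a,b)=\min\bigl(L,\lfloor\dist(a,b)/4\rfloor\bigr)$;
\item[(ii)] both visit fewer than $L(\Delta+1)^{2h}$ distinct nodes.
\end{enumerate}
\end{theo}

\begin{proof}
The conclusions become stronger when $D$ increases. At the price of
changing $C$, we may therefore assume that $D\geq c+1$. If $n\leq D$ we
give all nodes different colors. So let $n>D$, which implies $L\geq2$
and $h\geq1$. We choose $\chi$ uniformly at random, with $q=D^c$ colors.

We define three kinds of bad events. Each has a nonempty \emph{support}
and a \emph{scope} containing the support, and satisfies:
\begin{enumerate}
\item[$(*)$] The event depends only on the colors in its scope. Two
colorings that belong to the event and agree outside its support are
equal.
\end{enumerate}
When an event is defined by codes, its support is the union of their
supports. Property $(*)$ then follows from Lemma \ref{lem-codes}(ii),
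because the codes lie in disjoint balls and the pattern does not depend
on the colors in these balls. The \emph{weight} of an event with support
$S$ is $p^{-|S|}$. We bound total weights by Lemma
\ref{lem-codes}(iii) and by the following count. A given node lies in at
most $(mD^r)^{m-1}$ sets that are $r$-connected and have at most $m$
nodes. Indeed, such a set can be listed from that node in $m$ terms,
with repetitions, so that each later term is within distance $r$ of an
earlier one.

\emph{First kind.} Take a level $j\geq1$ and put $m=D^{4j}$. Take a
pattern $Q$ with at most $D^{2j}$ nodes, and a $(2j+1)$-connected set
$X$ of $m$ nodes at mutual distances greater than $2j$. For each
$x\in X$ take a node $b_x$ of $Q$ and a code $\kappa_x\in\CC(x,j)$. The
event is that every $\kappa_x$ describes $\chi$ from $(V,Q,b_x)$. Its
scope is $B(X,j)$.

With $u=D^{2j}$, the number of patterns is at most
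$2^{u^2}(q+1)^u\leq D^{2m}$, because $c+1\leq u$ and $u^2=m$. For a
given node $v$, at most $D^j(mD^{2j+1})^{m-1}\leq D^{7jm}$ sets $X$ meet
$B(v,j)$. There are at most $D^{2jm}$ choices for the $b_x$. So the
events of level $j$ whose scope contains $v$ have total weight at most
$D^{-389jm}$. We call the level \emph{large} if $m>L$, and \emph{small}
otherwise. Since $n\leq D^L$, all the events of a large level together
have weight at most $D^{-388jm}$.

\emph{Second kind.} Take nodes $a\neq b$ and put $R=R(a,b)$. If $R=0$,
the event is $\chi(a)=\chi(b)$, with support $\{a\}$. If $R\geq1$, there
is one event for each $\kappa\in\CC(a,R)$, namely that $\kappa$
describes $\chi$ from $(V,\chi[B(b,R)],b)$. In both cases the scope is
the union of the disjoint balls $B(a,R)$ and $B(b,R)$.

Consider the events whose scope contains $v$. Those with $R=0$ have
total weight at most $2D^3/p$. For $1\leq R<L$ we have
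$\dist(a,b)\leq4R+3$, and for $R=L$ we have $n\leq D^R$. Each $R\geq1$
thus accounts for at most $2D^RD^{4R+3}\leq D^{9R}$ pairs $(a,b)$, and
for a weight of at most $D^{-391R}$.

\emph{Third kind.} Take $(2h+1)$-connected sets $X$ and $Y$ with $|X|=L$
and $1\leq|Y|\leq L$, such that the nodes of $X$ are at mutual distances
greater than $2h$, and $B(X,h)$ is disjoint from $B(Y,2h)$. For each
$x\in X$ take $b_x\in B(Y,2h)$ and $\kappa_x\in\CC(x,h)$. The event is
that every $\kappa_x$ describes $\chi$ from $(V,\chi[B(Y,2h)],b_x)$. Its
scope is $B(X,h)\cup B(Y,2h)$.

Since $n\leq D^L$ and $L\leq D^h$, there are at most
$n(LD^{2h+1})^{L-1}\leq D^{5hL}$ choices for each of $X$ and $Y$, and at
most $D^{3hL}$ choices for the $b_x$. All the events of the third kind
together have weight at most $D^{-387hL}$.

Let $\EE_v$ consist of the events whose scope contains $v$, all events
of the first kind of large level, and all events of the third kind.
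Adding the above bounds gives, for every $v\in V$,
\begin{equation}\label{eq-weight}
\sum_{A\in\EE_v}p^{-|S(A)|}\leq\frac12 ,
\end{equation}
where $S(A)$ is the support of $A$.

Let $z_A$ be the weight of $A$, and let $\Gamma(A)$ consist of the
events whose scope meets $S(A)$. The other events depend only on the
colors outside $S(A)$. By $(*)$, conditionally on these colors, $A$ has
probability at most $q^{-|S(A)|}$. Since $q\geq2p$, \eqref{eq-weight}
gives
\[
q^{-|S(A)|}\leq z_A\,2^{-|S(A)|}
\leq z_A\prod_{A'\in\Gamma(A)}(1-z_{A'}).
\]
By the local lemma, some coloring $\chi$ belongs to no bad event. We
check in three steps that it has the required properties.

\emph{Step 1: there is no flaw.} Let $(Q,K)$ be a flaw of level $j$, and
start with $X=\{x\}$ for any $x\in K$. As long as $|X|<D^{4j}$, the set
$B(X,2j)$ is too small to contain $K$. Since $K$ is connected, it has a
node at distance exactly $2j+1$ from $X$, and we add this node to $X$.
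When $|X|=D^{4j}$, we have an event of the first kind that occurs.

\emph{Step 2: proof of (i).} Call a pair $(a,b)$ of distinct nodes
\emph{ambiguous} if, with $R=R(a,b)$, some joint walk of $\chi[B(a,R)]$
and $\chi[B(b,R)]$ starts at $(a,b)$ and has reach $R$. An ambiguous
pair gives an event of the second kind that occurs, directly if $R=0$
and by Lemma \ref{lem-main} otherwise. So no pair is ambiguous. In
particular, distinct nodes at distance at most $3$ have different
colors. Two walks with the same colors and the same first node are
therefore equal. If two walks violated (i), we could cut them at the
first moment when one of them has reach $R(a,b)$. Then $(a,b)$ or
$(b,a)$ would be ambiguous.

\emph{Step 3: proof of (ii).} Follow the two walks simultaneously,
starting with $X=\{a\}$ and $Y=\{b\}$. Whenever the first walk leaves
$B(X,2h)$, add its current node to $X$. Do the same for the second walk
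and $Y$. Both sets are $(2h+1)$-connected, and within each of them the
distances are greater than $2h$. If (ii) fails, one of the sets
eventually has $L$ nodes, because a ball of radius $2h$ has at most
$(\Delta+1)^{2h}$ nodes. We cut the walks at the first such moment, and
assume by symmetry that $|X|=L$.

Put $R=R(a,b)$. Since $L\geq2$, the first walk has reach greater than
$2h$, and so $R>2h$ by (i). Again by (i),
\[
B(X,h)\subseteq B(a,R+h),\qquad B(Y,2h)\subseteq B(b,R+2h).
\]
These sets are disjoint, as $2R+3h<4R\leq\dist(a,b)$. The second walk
stays in $B(Y,2h)$. From a visit to $x\in X$, we can follow the walks
forward or backward to a visit to another node of $X$. This is a joint
walk of $\chi[V]$ and $\chi[B(Y,2h)]$ of reach at least $h$. Lemma
\ref{lem-main}, applied for each $x\in X$, now gives an event of the
third kind that occurs. This contradiction ends the proof.
\end{proof}

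If two distinct walks have the same colors, then by (i) the first cannot
end next to the start of the second. This is the nonrepetitiveness
mentioned in the introduction. We now return to directed graphs with
colored edges.

\begin{corr}\label{cor-directed}
Let $G$ be a directed graph with $n\geq2$ nodes whose underlying graph
has degrees at most $\Delta$, where $\Delta\geq1$.
\begin{enumerate}
\item[(i)] For every integer $D>\Delta$, the edges of $G$ can be colored
with at most $D^{2C}$ colors so that every walk of reach at least
$\lceil\log_Dn\rceil$ is the only walk with its color sequence. In
particular, $G$ is observable within this range.
\item[(ii)] Let $0<\varepsilon\leq1$ and
$D=(\Delta+1)^{\lceil2/\varepsilon\rceil}$. The coloring can then be
chosen so that the same also holds for every walk that visits at least
\[
w=(\Delta+1)^2\lceil\log_2n\rceil^{1+\varepsilon}
\]
distinct nodes.
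\end{enumerate}
\end{corr}

\begin{proof}
Apply Theorem \ref{theo-main} to the underlying graph, and give the edge
$(x,y)$ the color $(\chi(x),\chi(y))$. Adjacent nodes have different
colors, so the loops are recognized and can be removed from the record.
What remains gives the node colors along a walk in the underlying graph.
Both statements now follow from the theorem. For (ii), note that
$h<1+\log_DL$, so $(\Delta+1)^{2h}\leq(\Delta+1)^2L^\varepsilon$.
\end{proof}

Take $C$ to be an integer. By Theorem \ref{theo-lower}, on a connected
two-way graph no coloring with $D^{2C}$ colors improves the range in (i)
by a factor of more than $2C$.

The same coloring speeds up any coloring that is already observable.

\begin{corr}\label{cor-time}
Let $G$, $\varepsilon$ and $w$ be as in Corollary \ref{cor-directed}.
Every observable coloring of the edges of $G$ with $k$ colors can be
refined to a coloring with at most
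$k(\Delta+1)^{2C\lceil2/\varepsilon\rceil}$ colors in which every
observation of length at least $w^2$ determines the position of the
agent.
\end{corr}

\begin{proof}
Give each edge the pair formed by its original color and its color in
the proof of Corollary \ref{cor-directed}(ii). Suppose that two walks of
length at least $w^2$ have the same colors and different last nodes.
They are never at the same node at the same time, since by Theorem
\ref{theo-main} they would coincide from then on. Each visits fewer than
$w$ nodes, so some pair of positions occurs twice. Between the two
occurrences we have two closed walks, based at different nodes, with the
same original colors. Repeating them gives arbitrarily long ambiguous
observations in the original coloring, which is impossible.
\end{proof}

\section{Computing the coloring}\label{sec-algo}

There are too many bad events to test them all. We search exhaustively
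only for flaws of small level, and repair the other flaws when we come
across them.

\begin{theo}\label{theo-algo}
Given $G$, $\Delta$ and $D$ as in Theorem \ref{theo-main}, a coloring
with the properties stated there can be computed by a randomized
algorithm whose output is always correct and whose expected running time
is polynomial. The same is thus true of the colorings in Corollaries
\ref{cor-directed} and \ref{cor-time}.
\end{theo}

\begin{proof}
As before we assume $n>D\geq c+1$, so that $D^L\leq n^2$. We begin with
two subroutines.

First, flaws of small level can be found in polynomial time. If $j$ is
small, there are at most $D^{2L}$ patterns to consider. A code in
$\CC(x,j)$ is a tree of nested parts with at most $j^2$ leaves, and
hence at most $2j^2$ vertices. The nodes it mentions lie in $B(x,2j)$,
so it can be written with $O(j^3\log D)$ bits. This is $O(\log n)$,
because $j^3\leq D^{4j}\leq L$. Whether a code describes $\chi$ is
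tested by reachability computations among pairs of nodes. So for each
pattern $Q$ we can list the $(Q,j)$-coded nodes, with their codes, and
find the connected components they form.

Second, consider an arbitrary coloring, and a joint walk as in Lemma
\ref{lem-main} with $t\leq L$. In polynomial time we can find either the
required code, or a flaw together with codes for its nodes. We follow
the construction in the proof of the lemma. By (b) it makes $O(t^2)$
recursive calls, and it can fail only at the verification of (c). In
that case Lemma \ref{lem-thin} gives a level $j<t$, a piece $P'$ and a
connected set $K$. We abandon the computation and run the construction
at level $j$ for every node of $K$. If all these runs succeed, we have a
flaw. Otherwise we start again from the first failure, at a smaller
level. This happens at most $t$ times.

The algorithm starts with a uniformly random coloring and a set of
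$2n+1$ pending \emph{tasks}. These are $(1,v)$ and $(2,v)$ for each
$v\in V$, ordered lexicographically, followed by one final task. At each
step the algorithm takes the first pending task and runs its test:
\begin{itemize}
\item for $(1,v)$, it looks for a flaw $(Q,K)$ of a small level $j$ with
$v\in B(K,j)$;
\item for $(2,v)$, it looks for an ambiguous pair $(a,b)$ with
$v\in B(\{a,b\},R(a,b))$;
\item for the final task, it looks for two walks that violate Theorem
\ref{theo-main}(ii).
\end{itemize}
The last two tests are reachability computations among pairs of nodes,
since one joint walk can visit all the pairs reachable from its start.
If nothing is found, the task is deleted. Otherwise the algorithm
obtains a bad event $A$ that occurs, as explained below. It draws new
uniform colors on $S(A)$, keeps the current task, and makes $(1,x)$ and
$(2,x)$ pending for all $x\in S(A)$. It stops when no task is pending.

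A flaw $(Q,K)$ of level $j$ depends only on the colors in $B(K,j)$, and
the ambiguity of $(a,b)$ depends only on the colors in
$B(\{a,b\},R(a,b))$. It follows by induction that, at all times, every
flaw of small level and every ambiguous pair is covered by the test of a
pending task. In particular, there is no flaw of small level when a task
$(2,v)$ is run. There is neither such a flaw nor an ambiguous pair when
the final task is run. The output is therefore correct.

We obtain $A$ from Steps 1, 2 and 3 of the proof of Theorem
\ref{theo-main}, for the three types of task respectively. In Step 1 we
start at a node of $K\cap B(v,j)$. In Steps 2 and 3 we replace Lemma
\ref{lem-main} by the second subroutine. If it returns a flaw, this flaw
has large level, and we apply Step 1 to it. In all cases $A\in\EE_v$,
where $v$ is the node of the current task, or any fixed node for the
final task. Each step takes polynomial time.

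It remains to bound the number of steps. The \emph{record} of the first
$N$ steps lists, for each step, either a deletion or the event $A$. The
current task is always determined by the preceding record. Fix a record
with $d$ deletions, and let $s$ be the sum of the sizes of the supports
of its events. Every sequence of random choices that produces this
record has probability $q^{-n-s}$. By $(*)$, these choices can be
reconstructed backward from the record and the coloring after step $N$.
So the record has probability at most $q^{-s}$. We have $d\leq2n+1+2s$
and $q=Dp\geq16p$, and hence
\[
q^{-s}\leq4^{2n+1}\,4^{-d}\,p^{-s}.
\]
We sum over all records, one step at a time, using \eqref{eq-weight}.
The probability that the algorithm makes at least $N$ steps is at most
$4^{2n+1}(1/4+1/2)^N$. The expected number of steps is therefore $O(n)$.
\end{proof}

\section{Conclusion and future work}\label{sec-conc}

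In a graph of bounded degree, a bounded number of colors suffices to
localize every agent that has moved a logarithmic distance, or that has
visited slightly more than logarithmically many nodes. When such a graph
needs many colors to be observable, the only reason is that the agent
can stay forever in a very small set of nodes.

Several questions remain. Can the $\varepsilon$ be removed from
Corollary \ref{cor-directed}(ii), so that $O(\log n)$ distinct nodes
suffice with a bounded number of colors? Our constant $C$ is very large,
and we have made no attempt to reduce it. Are $O(\Delta^2)$ colors
enough for a logarithmic range? Finally, our proof needs a bound on the
in-degrees as well as on the out-degrees. Is there a version of
Corollary \ref{cor-directed}(ii) in which only the out-degrees are
bounded?

\end{document}
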